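\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\title{Two-Temperature Architecture Pruning:\\
A Corrected Convergence Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Colombo and Gao for learning network
masks with two sigmoid temperatures. The theorem is false as stated, so it
cannot be proved at its printed strength: it fails for a squared loss with
one parameter and two data points. We prove a corrected bound, of order
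$\log T/\sqrt T$, for the same algorithm, hypotheses, step sizes, and last
iterate. The proof consists of one Taylor expansion and a telescoping
argument. It needs no bound on the iterates and no assumption on the bias
of the approximate gradient. Explicit examples show that each change we
make to the form of the bound is necessary.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
A sub-network of a large model is described by a binary mask. To learn the
mask with gradient steps, Colombo and Gao \cite{cg21} use a steep sigmoid
when evaluating the loss and a flatter one when back-propagating. The
resulting direction is a \emph{biased} estimate of the gradient of a
\emph{non-convex} function, even if the loss is convex in the mask. The
textbook analysis of Stochastic Gradient Descent (SGD) therefore does not
apply. The main theorem of \cite{cg21}, Theorem 2.1 there, asserts a
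convergence rate for the last iterate of this scheme.

\paragraph{In this paper.}
We i) show that the asserted inequality, \eqref{claim} below, is false,
ii) give a short, self-contained proof of a corrected inequality,
Theorem \ref{main}, and iii) show that the corrected rate is sharp.
Theorem \ref{main} has no hypothesis beyond those of \cite{cg21}. Its
conclusion is weaker than \eqref{claim}, as any true one must be.

\paragraph{Technical contribution.}
The argument of \cite{cg21} changes variables to the relaxed mask, writes
each update as an SGD step plus a residual, bounds the residual, assumes
that it has mean zero, and changes variables back. We remove all these
steps by replacing the squared Euclidean distance with a potential whose
derivative has the backward-pass factor in its \emph{denominator}. That
factor cancels in the first-order term, and no residual is left to
control. The potential can be centered at any point, and centering it at
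earlier iterates gives the bound on the last one.

\paragraph{Related Work.}
{\bf Two-temperature updates} are analyzed in \cite{cg21} and in its
precursor \cite{cg20}, which makes the same zero-mean assumption. We know
of no other analysis of this recursion.
{\bf Straight-through methods} with a constant backward factor have been
related to dual averaging and mirror descent
\cite{bai,ajanthan,dockhorn}; see \cite{parq,eamaz} for recent guarantees.
Here the factor varies with the iterate and can be arbitrarily small.
{\bf Reparameterized gradient descent} is linked to mirror descent in
\cite{amid}, and regret bounds are obtained in \cite{ghai,barakat} by
comparing the steps of the two algorithms. Our potential is the Bregman
divergence suggested by that link, although we use neither a mirror map
nor a comparison algorithm. Integrals of this type are also classical
Lyapunov functions in population dynamics \cite{goh}.
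{\bf Last-iterate bounds} through suffix averages are due to Shamir and
Zhang \cite{shamir}. The second half of our proof is their argument, in
the step-weighted form of Lin, Rosasco, and Zhou \cite{lin} and Orabona
\cite{orabona}, and we give it in full.
{\bf Lower bounds} of order $\log T/\sqrt T$ for ordinary SGD are proved
in \cite{harvey} and, on the line, in \cite{beretta}.
Proposition \ref{logarithm} adapts the construction of \cite{beretta}.
Proposition \ref{residual} adapts the classical maximum-of-coordinates
example \cite{nesterov}.

\section{Methods}

\subsection{Problem formulation}
Let $\cD$ be a finite data set and $\ell(z;v)$ the loss of a relaxed mask
$v\in[0,1]^D$ on a sample $z\in\cD$. As in the analysis of \cite{cg21},
the network weights $\theta$ are frozen, and we omit them.\footnote{This
is the setting of the appendix of \cite{cg21}. Its main text asks for one
$G$ valid for all $\theta\in\R^D$. Our examples meet this too, since they
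do not depend on $\theta$. Requiring both this uniformity and that $\ell$
depend only on the product $v\circ\theta$ would leave only losses that are
constant in $v$, because passing to $(v/\lambda,\lambda\theta)$ multiplies
$\nabla_v\ell$ by $\lambda$ for any $\lambda\ge1$.}

\begin{assumption}\label{ass}
For every $z\in\cD$, the function $\ell(z;\cdot)$ is convex and
differentiable on $[0,1]^D$, and $\|\nabla_v\ell(z;v)\|\le G$.
\end{assumption}

\subsection{Two-temperature updates}
Let $\sigma(s)=1/(1+e^{-s})$ and $t_l,t_s>0$. Define
\[
\mu(s)=\sigma(t_ls),\qquad
h(s)=t_s\,\sigma(t_ss)\bigl(1-\sigma(t_ss)\bigr),\qquad
p=\mu'(0)h(0)=\frac{t_lt_s}{16},
\]
where $\mu$ and $h$ act on vectors entry by entry. The objective is
$\cL(w)=|\cD|^{-1}\sum_{z\in\cD}\ell(z;\mu(w))$. Given $w_1\in\R^D$,
$c>0$, and independent uniform samples $z_1,z_2,\dots$ from $\cD$, the
algorithm of \cite{cg21} is
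\begin{equation}\label{update}
w_{i+1}=w_i-\alpha_i\,h(w_i)\circ g_i,\qquad
g_i=\nabla_v\ell(z_i;\mu(w_i)),\qquad
\alpha_i=\frac{c}{\sqrt i},
\end{equation}
where $\circ$ is the entrywise product.

\subsection{Convergence analysis}\label{sec:conv}
Let $w^*\in\R^D$ minimize $\cL$, and write $q_i=\E[\cL(w_i)-\cL(w^*)]$.
Theorem 2.1 of \cite{cg21} asserts that Assumption \ref{ass} implies
\begin{equation}\label{claim}
q_T\le\frac{1}{c\sqrt T}+\frac{cG^2(1+C)(1+\log T)}{T}.
\end{equation}
In our notation, $C=1-2\mu'(M)h(M)+p^2$ with $M=\max_{i\le T}|w_i|$. In
particular, $C\le1+p^2$ on every trajectory.

\paragraph{Inequality \eqref{claim} is false.}
Take $D=1$, $\cD=\{0,1\}$, and
\begin{equation}\label{square}
\ell(z;v)=(v-z)^2,\qquad\text{so that}\qquad
G=2,\quad w^*=0,\quad q_T=\E\bigl(\mu(w_T)-\tfrac12\bigr)^2 .
\end{equation}
Fix any $c,t_l,t_s$, and choose $T$ so that the right side of
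\eqref{claim} is below $1/8$ even for $C=1+p^2$. Since $h\le t_s/4$, we
have $|w_T-w_1|\le ct_s\sqrt T$. Hence $q_T\to1/4$ as $w_1\to\infty$,
which contradicts \eqref{claim}. Section \ref{sec:examples} shows that
starting at the optimum does not save \eqref{claim} either.

\paragraph{The corrected statement.}
For $u,w\in\R^D$, with entries $u^{(j)}$ and $w^{(j)}$, let
\begin{equation}\label{potential}
V_u(w)=\sum_{j=1}^D\int_{u^{(j)}}^{w^{(j)}}
\frac{\mu(s)-\mu(u^{(j)})}{h(s)}\,ds .
\end{equation}

\begin{theorem}\label{main}
Under Assumption \ref{ass}, for all $c,t_l,t_s>0$, $w_1\in\R^D$, and
$T\ge1$, the iterates \eqref{update} satisfy
\begin{equation}\label{bound}
\E[\cL(w_T)-\cL(w^*)]\le\frac{V_{w^*}(w_1)}{c\sqrt T}
+\frac{cG^2K\,(3+2\log T)}{\sqrt T},
\qquad
K=\frac{t_s(t_l+4t_s)}{32}\,e^{cGt_s^2/4}.
\end{equation}
\end{theorem}

A finite minimizer need not exist, for example when the best relaxed mask
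is binary. This case is covered as soon as $t_l>t_s$.

\begin{corollary}\label{binary}
Let Assumption \ref{ass} hold, $t_l>t_s$, and $R=\|w_1\|_\infty$. Whether
or not $\cL$ has a minimizer, \eqref{bound} holds with $\inf\cL$ in place
of $\cL(w^*)$ and
\[
\frac{4D}{t_s}\Bigl(2Re^{t_sR}+\frac{1}{t_l-t_s}\Bigr)
\]
in place of $V_{w^*}(w_1)$.
\end{corollary}

Both proofs are in Appendix \ref{app:main}. They use nothing from the next
section.

\section{Examples}\label{sec:examples}
The following examples explain why \eqref{bound} has to differ from
\eqref{claim}. They are verified in Appendix \ref{app:examples}.

\subsection{Convergence rate (squared loss)}
\begin{proposition}\label{floor}
Consider the loss \eqref{square} and any $c,t_l,t_s>0$.
\begin{itemize}
\item[i)] For every $w_1$, we have
$\liminf_{T\to\infty}\sqrt T\,q_T\ge pc/6$.
\item[ii)] If $w_1=w^*$ and $2\le T\le e^{ct_s^2/4}/1024$, then
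$q_T\ge(\sigma(2pc)-\frac12)^2$.
\end{itemize}
\end{proposition}

\subsection{The zero-mean condition (maximum of coordinates)}
With $v_i=\mu(w_i)$, define the residual $r_i$ by
$v_{i+1}=v_i-\alpha_i(g_i-r_i)$. The proof in \cite{cg21} adds the
condition $\E r_i=0$, which is absent from the statement. Even the
strongest form of this condition does not imply \eqref{claim}.

\begin{proposition}\label{residual}
Let $p>1$. There is $c>0$ such that, for every $T$, some loss satisfying
Assumption \ref{ass} with $G=1$ and $D=T$, and some $w_1$, give
$r_1=\dots=r_T=0$ and $q_T>1/8$.
\end{proposition}

\subsection{Sharpness (noisy absolute value)}
\begin{proposition}\label{logarithm}
Fix $T\ge2$ and $G,t_l,t_s>0$. For every sufficiently small $c>0$, some
loss satisfying Assumption \ref{ass} with $D=1$ gives, from $w_1=w^*$,
\[
q_T\ge\frac{cG^2p\,\log T}{100\sqrt T}.
\]
\end{proposition}

\section{Discussion}

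\subsection{Results}
The qualitative message of \cite{cg21} survives: on convex losses, the
expected relaxed objective at the last iterate converges to its optimal
value. The quantitative bound changes in three places.

First, the numerator $1$ becomes $V_{w^*}(w_1)$. Some dependence on the
starting point is forced by the example of Section \ref{sec:conv} and,
even when all residuals vanish, by Proposition \ref{residual}.

Second, the denominator $T$ becomes $\sqrt T$. Take $c=1$ and the
values $t_l=100$, $t_s=10$ suggested in \cite{cg21}. Part i) of
Proposition \ref{floor} gives $q_T>10/\sqrt T$ for all large $T$, even
from $w_1=w^*$, whereas \eqref{claim} promises $(1+o(1))/\sqrt T$.

Third, the trajectory-dependent factor $1+C$ becomes the deterministic
constant $K$. If $t_s\le t_l$ and $cGt_s^2\le4$, then $K<7p$, whereas
$C\ge(p-1)^2$. By Proposition \ref{logarithm}, the second term of
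\eqref{bound}, as a bound valid for all such $c$, is optimal up to an
absolute factor. For large steps, part ii) of Proposition \ref{floor},
applied at the largest allowed $T$, shows that any valid $K$ must grow
exponentially in $c$.

Apart from the added zero-mean condition, the argument of \cite{cg21} goes
wrong where it i) equates the final error with the average error,
ii) replaces $\sum_i i^{-1/2}$ by $\sum_i i^{-1}$, and iii) bounds squared
distances in $[0,1]^D$ independently of $D$.

\subsection{Directions}
Our result concerns the relaxed objective at frozen weights. We have not
addressed:
\begin{itemize}
\item the loss of the thresholded mask $\mathbf 1[w_T>0]$, which can be
much larger than $\cL(w_T)$ when the relaxed optimum is fractional;
\item simultaneous updates of the mask and the network weights;
\item the best constant in the exponent of $K$.
\end{itemize}

\begin{thebibliography}{99}\small
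\bibitem{ajanthan} T.~Ajanthan, K.~Gupta, P.~Torr, R.~Hartley, and
P.~Dokania. Mirror descent view for neural network quantization.
arXiv:1910.08237.
\bibitem{amid} E.~Amid and M.~Warmuth. Reparameterizing mirror descent as
gradient descent. arXiv:2002.10487.
\bibitem{bai} Y.~Bai, Y.-X.~Wang, and E.~Liberty. ProxQuant: Quantized
neural networks via proximal operators. arXiv:1810.00861.
\bibitem{barakat} A.~Barakat, A.~Kontogiannis, V.~Pollatos, I.~Panageas,
and A.~Varvitsiotis. Online learning on hidden-convex losses via
algorithmic equivalence: Optimal regret, geometric barrier, and bandit
feedback. arXiv:2605.26373.
\bibitem{beretta} G.~Beretta, T.~Cesari, and R.~Colomboni. The last
iterate of the projected stochastic subgradient method pays a logarithm,
even in dimension one. arXiv:2610.30143.
\bibitem{cg20} N.~Colombo and Y.~Gao. Disentangling neural architectures
and weights: A case study in supervised classification. arXiv:2009.05346.
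\bibitem{cg21} N.~Colombo and Y.~Gao. Differentiable architecture pruning
for transfer learning. arXiv:2107.03375.
\bibitem{dockhorn} T.~Dockhorn, Y.~Yu, E.~Sari, M.~Zolnouri, and
V.~Partovi Nia. Demystifying and generalizing BinaryConnect.
arXiv:2110.13220.
\bibitem{eamaz} A.~Eamaz. What does straight-through SGD converge to?
Rounded activations and quantized weights. arXiv:2612.41547.
\bibitem{ghai} U.~Ghai, Z.~Lu, and E.~Hazan. Non-convex online learning
via algorithmic equivalence. arXiv:2205.15235.
\bibitem{goh} B.~S.~Goh. Global stability in many-species systems.
\emph{The American Naturalist}, 111:135--143, 1977.
\bibitem{harvey} N.~Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa. Tight
analyses for non-smooth stochastic gradient descent. \emph{COLT}, 2019.
\bibitem{parq} L.~Jin, J.~Ma, Z.~Liu, A.~Gromov, A.~Defazio, and L.~Xiao.
PARQ: Piecewise-affine regularized quantization. arXiv:2503.15748.
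\bibitem{lin} J.~Lin, L.~Rosasco, and D.-X.~Zhou. Iterative regularization
for learning with convex loss functions. arXiv:1503.08985.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex
Optimization}. Kluwer, 2004.
\bibitem{orabona} F.~Orabona. Last iterate of SGD converges (even in
unbounded domains). Blog post, parameterfree.com, 7 August 2020.
\bibitem{shamir} O.~Shamir and T.~Zhang. Stochastic gradient descent for
non-smooth optimization: Convergence results and optimal averaging
schemes. \emph{ICML}, 2013.
\end{thebibliography}

\newpage
\appendix
\section{Convergence analysis}\label{app:main}

\subsection{Elementary facts}
Since $\mu$ is increasing and $h>0$, we have $V_u\ge0$ and $V_u(u)=0$.
The identity $\sigma'=\sigma(1-\sigma)$ gives
\begin{equation}\label{facts}
0<\mu'\le t_l/4,\qquad 0<h\le t_s/4,\qquad |(\log h)'|\le t_s .
\end{equation}

\subsection{Proofs}

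\paragraph{Proof of Theorem \ref{main}}
\emph{One step.} Look at a single coordinate of step $i$, and write
$u,w,g$ for the corresponding entries of $u,w_i,g_i$. By \eqref{facts},
the corresponding summand $\phi$ of $V_u$ satisfies
\[
\phi'=\frac{\mu-\mu(u)}{h},\qquad
\phi''=\frac{\mu'-(\mu-\mu(u))(\log h)'}{h}\le\frac{t_l/4+t_s}{h}.
\]
The increment $\delta=-\alpha_ih(w)g$ has $|\delta|\le cGt_s/4$. Hence,
again by \eqref{facts}, $h(w)^2/h(\xi)\le\frac{t_s}{4}e^{cGt_s^2/4}$ for
all $\xi$ between $w$ and $w+\delta$. For one such $\xi$, Taylor's theorem
gives
\[
\phi(w+\delta)-\phi(w)=\phi'(w)\delta+\tfrac12\phi''(\xi)\delta^2
\le-\alpha_i\,g\,\bigl(\mu(w)-\mu(u)\bigr)+K\alpha_i^2g^2 .
\]
Sum over the coordinates and apply Assumption \ref{ass}. With $B=c^2G^2K$,
we obtain, for every $u\in\R^D$,
\[
V_u(w_{i+1})-V_u(w_i)\le
-\alpha_i\bigl[\ell(z_i;\mu(w_i))-\ell(z_i;\mu(u))\bigr]+B/i .
\]
Now let $u$ depend only on $z_1,\dots,z_{k-1}$, so that $z_i$ is
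independent of $(u,w_i)$ for $i\ge k$. Summing over $i=k,\dots,T$, taking
expectations, and using $V_u\ge0$ yields
\begin{equation}\label{suffix}
\sum_{i=k}^T\Bigl(\alpha_i\,\E[\cL(w_i)-\cL(u)]-\frac Bi\Bigr)
\le\E\,V_u(w_k).
\end{equation}

\emph{Last iterate.} Let $a_i=\alpha_iq_i-B/i$, and let $S_k$ be the
average of $a_k,\dots,a_T$. Taking $k=1$ and $u=w^*$ in \eqref{suffix}
gives $S_1\le V_{w^*}(w_1)/T$. Taking $u=w_k$ gives
$\sum_{i=k}^Ta_i\le q_k\sum_{i=k}^T\alpha_i$. As $q_k\ge0$ and the steps
decrease, this implies $S_k\le\alpha_kq_k=a_k+B/k$. Thus, for $k<T$,
\[
S_{k+1}-S_k=\frac{S_k-a_k}{T-k}\le\frac{B}{k(T-k)}
=\frac BT\Bigl(\frac1k+\frac1{T-k}\Bigr).
\]
Summing over $k=1,\dots,T-1$,
\[
\alpha_Tq_T-\frac BT=S_T\le\frac{V_{w^*}(w_1)+2B(1+\log T)}{T}.
\]
Since $T\alpha_T=c\sqrt T$, this is \eqref{bound}. $\square$

\paragraph{Proof of Corollary \ref{binary}}
The average loss attains its minimum over $[0,1]^D$ at a point $\mu(u)$
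with $u\in[-\infty,\infty]^D$. By continuity, that minimum is $\inf\cL$.
Consider the $j$th integral in $V_u(w_1)$, and note that
$1/h(s)\le4e^{t_s|s|}/t_s$. The part with $|s|\le R$ contributes at most
$8Re^{t_sR}/t_s$. On the remaining part, $s$ lies between $0$ and
$u^{(j)}$, so $|\mu(s)-\mu(u^{(j)})|\le e^{-t_l|s|}$. This part contributes
at most
\[
\frac4{t_s}\int_0^\infty e^{-(t_l-t_s)s}\,ds=\frac{4}{t_s(t_l-t_s)}.
\]
So $V_u$ is finite, its summands have the same derivatives as before, and
the preceding proof applies with $w^*=u$. $\square$

\section{Verification of the examples}\label{app:examples}

\paragraph{Proof of Proposition \ref{floor}}
i) Let $x(w)=\mu(w)-\frac12$ and $\psi=x^2$, so that $q_i=\E\psi(w_i)$.
Given $w_i=w$, we have $g_i=2x(w)\pm1$ with equal probabilities. As
$\psi'''$ is bounded, Taylor's theorem gives, uniformly in $w$,
\[
\E[\psi(w_{i+1})\mid w_i=w]
=\bigl(1-4\alpha_i\mu'(w)h(w)\bigr)\psi(w)+\alpha_i^2A(w)+O(\alpha_i^3),
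\]
where $A=\frac12\psi''h^2(1+4\psi)$. The function $A$ is smooth, even, and
bounded, and $A(0)=p^2$. Also, $\psi$ is comparable to $w^2$ near $0$ and
bounded away from zero elsewhere. Therefore $A\ge p^2-\beta\psi$ for some
constant $\beta$. Since $\mu'h\le p$, there is $i_0$ such that, for all
$i\ge i_0$, we have $5p\alpha_i<1$ and
\[
q_{i+1}\ge(1-5p\alpha_i)\,q_i+\tfrac56p^2\alpha_i^2 .
\]
Put $d_i=q_i-p\alpha_i/6$. As $\alpha_{i+1}\le\alpha_i$, we get
$d_{i+1}\ge(1-5p\alpha_i)d_i$, and hence
\[
d_T\ge-|d_{i_0}|\exp\Bigl(-5p\sum_{i=i_0}^{T-1}\alpha_i\Bigr).
\]
The right side is $o(T^{-1/2})$, which proves i).

ii) Here $|g_1|=1$, so $|w_2|=ct_s/4$. We have $|g_i|\le2$ and
$h(s)\le t_se^{-t_s|s|}$. As long as $|w_i|\ge ct_s/8$, the later steps up
to time $T$ therefore have total length at most
$4ct_s\sqrt T\,e^{-ct_s^2/8}\le ct_s/8$. By induction, $|w_T|\ge ct_s/8$
on every trajectory, and $\mu(ct_s/8)=\sigma(2pc)$. $\square$

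\paragraph{Proof of Proposition \ref{residual}}
Let $\rho(s,\alpha)=[\mu(s)-\mu(s-\alpha h(s))]/\alpha$. Since
$\rho(0,\alpha)\to p>1$ as $\alpha\to0$, we can fix $c$ such that
$\rho(0,\alpha)>1$ for all $\alpha\in(0,c]$. Moreover,
$\rho(s,\alpha)\le t_lh(s)/4\to0$ as $s\to\infty$. So for each $j$ there
is $s_j>0$ with $\rho(s_j,\alpha_j)=1$. Set $w_1=(s_1,\dots,s_T)$, choose
$0<\eta<\min\{\alpha_T,1/8\}/T$, and use the single loss
\[
f(v)=\max\Bigl\{-\tfrac14,\
\max_{1\le j\le T}\bigl(v^{(j)}-\mu(s_j)-j\eta\bigr)\Bigr\}.
\]
By induction on $i\le T$, the $j$th entry of $v_i$ is $\mu(s_j)-\alpha_j$
for $j<i$ and $\mu(s_j)$ for $j\ge i$. Indeed, at such a point the unique
active piece is $j=i$, with value $-i\eta>-1/8$. Thus $g_i$ is the $i$th
unit vector, and $\rho(s_i,\alpha_i)=1$ gives $v_{i+1}=v_i-\alpha_ig_i$.
This also shows that $r_i=0$. Since $\mu(s_j)>1/2$, the function $f$
equals its minimum $-1/4$ near $v^*=(\frac15,\dots,\frac15)$. Hence a
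finite minimizer $w^*$ exists and $q_T>1/8$.

To make $f$ differentiable, convolve it with a smooth symmetric
probability density of sufficiently small support. This preserves
convexity, the Lipschitz constant $1$, and the lower bound $-1/4$. It also
preserves the values and gradients at $v_1,\dots,v_T,v^*$, because $f$ is
affine near each of these points. $\square$

\paragraph{Proof of Proposition \ref{logarithm}}
Let $b=G/2$, $H=\sum_{i<T}1/i\ge\log T$, and
$\varepsilon=\frac b4\sqrt{H/(3T)}\le b$. Take $\cD=\{-1,1\}$ and
\[
\ell(z;v)=bz\bigl(v-\tfrac12\bigr)
+\varepsilon\sqrt{\bigl(v-\tfrac12\bigr)^2+c^4}.
\]
Assumption \ref{ass} holds, $w^*=0$, and $|g_i-bz_i|\le\varepsilon$. Start
at $w_1=0$ and let $c\to0$ with $T,G,t_l,t_s$ fixed. Uniformly over the
samples, $w_1,\dots,w_T$ are $O(c)$, so
\[
\mu(w_T)-\tfrac12=-pc\sum_{i<T}\frac{g_i}{\sqrt i}+O(c^2).
\]
The sum $Z=\sum_{i<T}z_i/\sqrt i$ has $\E Z^2=H$ and $\E Z^4\le3H^2$.
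H\"older's inequality, $\E Z^2\le(\E|Z|)^{2/3}(\E Z^4)^{1/3}$, then gives
$\E|Z|\ge\sqrt{H/3}$. Using $\sum_{i<T}i^{-1/2}\le2\sqrt T$, we obtain
\[
q_T\ge\varepsilon\,\E\bigl|\mu(w_T)-\tfrac12\bigr|-\varepsilon c^2
\ge\varepsilon pc\bigl(b\sqrt{H/3}-2\varepsilon\sqrt T\bigr)-O(c^2)
=\frac{cG^2pH}{96\sqrt T}-O(c^2).
\]
The claim follows for all sufficiently small $c$. $\square$

\end{document}
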